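# Anderson model on Bethe lattices: finite pools, apparent critical disorder and large connectivity limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the systematic error made when the pool (population dynamics) method is used to locate the Anderson transition on a Bethe lattice of connectivity $k+1$. We treat the linear stability test at the band center, for box disorder of width $W$. When $k\to\infty$ with a pool of $N=k^\alpha$ elements, $\alpha>1$, the test switches at $W\sim c_*(\alpha)\,k\ln k$, where $c_*(\alpha)$ is explicit and strictly smaller than the infinite-pool value $4$. For each fixed $k\ge2$, in an explicit range of $W$ containing a critical point, we obtain the threshold of the test, in terms of the stability eigenvalue, up to $o(\ln\ln N/\ln^3N)$. For large $N$ the apparent critical disorder is too low by at least a constant times $1/\ln^2N$, even after infinitely many iterations.

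## 1. Introduction

A random potential can stop a quantum particle from propagating [1]. On a Bethe lattice the onset of this localization becomes a question about a recursion between random resolvents. Abou-Chacra, Anderson and Thouless [2] characterized the localized phase by the stability of a real solution against a small imaginary part, a criterion since made rigorous for large classes of disorder [3, 4]. They also proposed to test it numerically, replacing the law of the resolvent by a pool of $N$ samples.

Biroli, Semerjian and Tarzia [5] applied this method to box disorder, with $N$ up to $10^7$. At the band center they found $W_c\approx17.4$ for $k+1=3$, tabulated $W_c$ up to $k+1=9$, and tried to extract the constant in $W_c\sim c\,k\ln k$. Their data could not separate the candidates $4$, $2\sqrt{2\pi}$ and $2e$. Bapst [6] later established the value $4$, under regularity assumptions on the disorder. For $k+1=3$, numerical solutions of the stability eigenvalue problem give $18.17\pm0.01$ [7] and $18.11\pm0.02$ [8], well above the pool estimate.

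Monthus and Garel [9] viewed the imaginary parts as a traveling front and predicted a threshold converging as an inverse power of $\ln N$; see also [7]. Their guide was the $1/\ln^2N$ slowdown of fronts found by Brunet and Derrida [10], later refined by replacing $\ln N$ with $\ln N+3\ln\ln N$ [11]. The leading slowdown is a theorem for branching walks with selection [12] and for the noisy FKPP equation [13]. The refinement was proved for branching Brownian motion with selection on times of order $\ln^3N$ [14], building on [15].

In those particle systems the steps are independent. In the Anderson pool they are logarithms of heavy-tailed real parts produced by the same finite pool, so they are correlated both along and between lines of descent. Convergence results for population dynamics [16] concern the law of the samples as $N\to\infty$ and do not locate a threshold at finite $N$.

We show here how far the pool computation of [5] can be improved by increasing $N$. At large connectivity, no pool of size $k^\alpha$ finds the constant $4$, and we compute what it finds instead (Theorem 1). At fixed connectivity we prove the Brunet–Derrida law for the Anderson pool, including the term $3\ln\ln N$ (Theorem 2). Both results concern the linearized test at the band center with box disorder.

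## 2. Model and pool equations

The hopping amplitude is one, and the site energies $\epsilon$ are independent and uniform on $[-W/2,W/2]$. At zero energy the cavity resolvent obeys $\widehat G\overset{d}{=}(\epsilon-\sum_{l=1}^k\widehat G_l)^{-1}$. We write $\widehat G=g+iY$ and keep the first order in $Y$.

The pool consists of $N$ pairs $(g_i,Y_i)$, with arbitrary real $g_i$ and $Y_i>0$ initially. In one sweep each new element independently draws $\epsilon$ and $k$ independent uniform indices $j_1,\dots,j_k$, and takes the value

$$g'=\frac1{\epsilon-\sum_l g_{j_l}},\qquad Y'=g'^2\sum_lY_{j_l}.\tag{2.1}$$

Define

$$\gamma^+=\limsup_{t\to\infty}\frac{\ln\max_iY_i(t)}{2t},\qquad \gamma^-=\liminf_{t\to\infty}\frac{\ln\min_iY_i(t)}{2t}.$$

The pool is *stable* (it reports localization) if $\gamma^+<0$ almost surely, and *unstable* if $\gamma^->0$ almost surely.

Let $\mathcal F_t$ be the history up to time $t$. Given $\mathcal F_t$, the new pairs are i.i.d., and $1/g'$ has density at most $1/W$. Hence

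$$g'\text{ has conditional density at most }1/(Wg'^2).\tag{2.2}$$

Put $n=\lceil\ln^8N\rceil$. A *run* starts at time $-n$ from arbitrary real parts, resets all $Y_i$ to $1$ at time $0$, and ends at time $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\ln^{-p}N)$ for every $p$, uniformly in the initial real parts. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $N\to\infty$ with $k\le N$, $1\le W\le N^2$ and $v$ bounded.*

*(a) If runs satisfy $\mathbb E\ln\max_iY_i(n)\le2vn+C\ln N$, then $\gamma^+\le v+O(\ln^{-6}N)$ a.s. It suffices that $\max_iY_i(n)\le N^Ce^{2vn}$ w.o.p.*

*(b) If, for some $\beta>0$, w.o.p. at least $c\ln^\beta N$ elements have $Y_i(n)\ge N^{-C}e^{2vn}$, then $\gamma^-\ge v-O(\ln^{-6}N)$ a.s.*

*Proof.* Let $M_t=\ln N+\max_i|\ln|g_i(t)||$. Applying (2.2) to two consecutive sweeps gives $\mathbb P(M_t>\ln N+u)\le6N^3e^{-u}$ for $e^u\ge W$. Thus $\mathbb EM_t^2\le C\ln^2N$. Sweep $t$ raises $\frac12\ln\max Y$, and lowers $\frac12\ln\min Y$, by at most $M_t$. By Cauchy–Schwarz, the exceptional events contribute $o(1)$ to the expectations of these quantities.

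For (a), cut time into blocks of length $n$. By linearity and positivity, the increase of $\ln\max Y$ over a block is at most the value obtained by resetting $Y$ to $1$ at its start. Given the history $n$ sweeps before the block, this value has mean at most $2vn+C\ln N$, and its second moment is bounded. Apply the martingale law of large numbers separately to even and odd blocks. Intermediate times are harmless, since $M_t/t\to0$ a.s.

For (b), continue beyond time $n$ and count the descendants $D_t$ of the specified elements. Conditionally, $D_{t+1}$ dominates a binomial variable with parameters $N$ and $1-(1-D_t/N)^2$. While $D_t\le N/2$, Chernoff's bound gives $D_{t+1}\ge\frac54D_t$ except with probability $e^{-D_t/48}$. Afterwards $D_t$ stays above $N/2$ except with probability $e^{-cN}$ per sweep, and the mean of $N-D_t$ is at least halved at each sweep.

After $m=\lceil C\ln N\rceil$ sweeps every element is therefore a descendant w.o.p., and $\mathbb E\ln\min Y(n+m)\ge2vn-C\ln^2N$. Conclude as before with blocks of length $n+m$. ∎

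## 3. Large connectivity limit

Let $\Lambda(\ell)$ be the largest eigenvalue of the kernel $\frac12\mathbf 1_{|s-s'|\le1}$ on $L^2[0,\ell]$. It is continuous in $\ell$. A power of the kernel is strictly positive, so the eigenfunction $\phi$ is strictly positive and Lipschitz on $[0,\ell]$. Define

$$c_*(\alpha)=4\Lambda(\alpha-1).$$

**Theorem 1.** *Let $k\to\infty$ with $\ln N/\ln k\to\alpha\in(1,\infty)$ and $W/(k\ln k)\to\kappa\in(0,\infty)$. Then, almost surely,*

$$\gamma^\pm=\ln\frac{c_*(\alpha)}{\kappa}+o(1),$$

*with a deterministic bound on the error. In particular, for large $k$ the pool is unstable if $\kappa<c_*(\alpha)$ and stable if $\kappa>c_*(\alpha)$.*

For $\alpha\le2$ the kernel is constant and $c_*(\alpha)=2(\alpha-1)$. For $\alpha=3$, take $\phi(s)=\sin(\mu(s-\frac12)+\frac\pi4)$ on $[0,1]$, reflected about $1$, with $\mu=1/(2\Lambda)$. The eigenvalue equation reduces to $\phi(1)=2\phi(0)$, so $c_*(3)=1/\arctan(1/3)\approx3.11$. In general, with $\operatorname{sinc}x=\sin x/x$,

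$$4\operatorname{sinc}\frac{\pi}{\alpha-1}\le c_*(\alpha)\le4\operatorname{sinc}\frac{\pi}{\alpha+1}<4\qquad(\alpha\ge2).$$

Indeed $\sin(\pi s/\ell)$ is a subsolution and $\sin(\pi(s+1)/(\ell+2))$ a supersolution. Hence $4-c_*(\alpha)\sim2\pi^2/(3\alpha^2)$ for large $\alpha$.

The picture behind the formula is as follows. In units of $\ln k$, the relevant steps of $\frac12\ln Y$ are uniform on $[-1,1]$. A level of the front must hold at least one element. It saturates at $N/k$ elements, because every new element then draws from it. This leaves a window of width $\alpha-1$. For $\alpha\le2$ the threshold $W\sim2k\ln(N/k)$ is the zero-speed condition of the solvable exponential model of [17] with $N/k$ particles.

In the proof $K=\ln k$, and constants do not depend on $k$. By (2.2), $\mathbb P(\max_j|g_j|>N)\le2/W$ and $\mathbb E\min(|g_j|,N)\le C/k$. Thus w.o.p., for all $0\le t\le n$,

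$$\frac1N\sum_j|g_j(t)|\le k^{-1/2}.\tag{3.1}$$

When (3.1) holds, the sum $\Sigma$ of $k-1$ drawn real parts satisfies

$$\mathbb P(|\Sigma|>r\mid\mathcal F_t)\le\sqrt k/r.\tag{3.2}$$

*Proof of the lower bound.* Fix $0<\ell<\ell'<\alpha-1$ and $v<\ln(4\Lambda(\ell)/\kappa)$. Some elements will carry a mark $z_j\in[0,\ell K]$, with $|g_j|\le k$ and $Y_j(t)\ge e^{2(z_j+vt)}$. Set

$$Z_t=\sum_{j\text{ marked}}e^{z_j}\phi(z_j/K).$$

At time $0$, give the mark $0$ to enough elements that $k^{\ell'}\le Z_0\le2k^{\ell'}$. A new element receives the mark $z'=z_j+\ln|g'|-v$ if exactly one of its draws is a marked element $j$, if $1/k\le|g'|\le k$, and if $z'\in[0,\ell K]$.

Suppose that $k^{\ell'}\le Z_t\le2k^{\ell'}$ and that (3.1) holds. There are $O(k^{\ell'})=o(N/k)$ marks. Given one marked draw, the other draws are unmarked and satisfy $|\Sigma|\le k$ with probability $1-o(1)$. On this event $u=\ln|g'|$ has density exactly $2e^{-u}/W$ on $[-K,K]$, because $3k\le W/2$. Extending $\phi$ by zero,

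$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge(1-o(1))\frac{2ke^{-v}}W\sum_je^{z_j}\int_{-K}^K\phi\Big(\frac{z_j+u-v}K\Big)du.$$

The integral equals $2K\Lambda(\ell)\phi(z_j/K)+O(1)$, so the right side is at least $(1+c)Z_t$.

Now $Z_{t+1}$ is a sum of conditionally independent terms bounded by $Ck^\ell$. Chebyshev's inequality gives $Z_{t+1}\ge k^{\ell'}$ except with probability $Ck^{\ell-\ell'}$. Erase marks one at a time until $Z_{t+1}\le2k^{\ell'}$, and repeat. W.o.p. at least $ck^{\ell'-\ell}$ marks remain at time $n$, and Lemma 1(b) gives $\gamma^-\ge v-o(1)$.

*Proof of the upper bound.* Fix $\ell>\alpha-1$ and $v>\ln(4\Lambda(\ell)/\kappa)$. Put

$$m_j=\max(1,|g_j|/W),\qquad y_j=\frac{e^{-vt}\sqrt{Y_j}}{Nm_j},\qquad\chi=e^{-v}\min(|g'|,W).$$

Then (2.1) reads $y'=\chi\,(\sum_lm_{j_l}^2y_{j_l}^2)^{1/2}$. Let

$$\Phi(y)=\begin{cases}\phi(0)\,y^2,&y\le1,\\ y\,\phi(\ln y/K),&1\le y\le k^\ell,\\ \Phi(k^\ell),&y\ge k^\ell,\end{cases}\qquad Z_t=\sum_j\Phi(y_j).$$

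We have $\Phi(y)\le Cy$. For large $k$ the ratio $\Phi(y)/y^2$ is nonincreasing, so $\Phi$ is subadditive as a function of $y^2$. Averaging over $\epsilon$ alone gives $\mathbb E_\epsilon\chi\le CK/W\le C/k$. Assume (3.1) and $\max_jy_j\le k^\ell$, and split the draws into three kinds.

First let $y_j\ge1$ and $m_j=1$. The events $|g'|<1/W$ and $|g'|>W$ each contribute at most $Cy_j/W$ to $\mathbb E_\epsilon\Phi(\chi y_j)$. Between them $\ln|g'|$ has density at most $2e^{-u}/W$. Since $\Phi(y)/y$ decays exponentially in $\ln y$ outside the window,

$$k\,\mathbb E_\epsilon\Phi(\chi y_j)\le\frac{2ke^{-v}y_j}W\big[2K\Lambda(\ell)\phi(\ln y_j/K)+O(\ln K)\big]\le\Phi(y_j).$$

Next let $y_j\ge1$ and $m_j>1$. We have $|g'|\le4/|g_j|$ unless $|\Sigma|>|g_j|/4$. By (3.2),

$$\mathbb E[m_j\chi\mid\mathcal F_t,\,j_1=j]\le\frac CW+m_j\frac{4\sqrt k}{|g_j|}\frac Ck\le\frac CW.\tag{3.3}$$

The total contribution of $j$ is thus at most $Cky_j/W\le\Phi(y_j)$.

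Finally take all draws with $y_j<1$ together, and write $\sum'$ for the sum over them. For any $\delta>0$,

$$\chi\Big({\sum_l}'m_{j_l}^2y_{j_l}^2\Big)^{1/2}\le\frac\chi\delta\max_lm_{j_l}+\delta{\sum_l}'\chi\,m_{j_l}y_{j_l}^2 .$$

The first term has mean at most $C/(k\delta)$, by (3.1) and $\max_lm_{j_l}\le1+\sum_l|g_{j_l}|/W$. In the second, the conditional mean of $\chi m_j$ is at most $C/k$, using (3.3) if $m_j>1$. For a small fixed $\delta$, the total over the $N$ new elements is at most $CN/k+\sum_{y_j<1}\Phi(y_j)$.

Altogether $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+CN/k$, and $Z_0\le C$. By optional stopping, the probability that some $y_j$ exceeds $k^\ell$ during the run, before (3.1) fails, is at most $CnN/k^{1+\ell}$. This is bounded by a negative power of $k$. Since $m_j\le N$ under (3.1), Lemma 1(a) gives $\gamma^+\le v+o(1)$.

Letting $\ell\to\alpha-1$ in both bounds proves Theorem 1. ∎

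## 4. Fixed connectivity: real solution and stability criterion

From now on $k\ge2$ is fixed and

$$W\in I=[W_0,9k^2],\qquad W_0=2k\sqrt{\ln4k}.$$

For $k=2$ this is approximately $[5.8,36]$. Constants may depend on $k$ but are uniform on $I$. We write $\langle x\rangle=\sqrt{1+x^2}$, and $\asymp$ for equality up to constant factors.

Let $\mathcal T\mu$ be the law of $1/(\epsilon-\sum_{l=1}^kg_l)$ for independent $g_l$ of law $\mu$. Let $d(\mu,\mu')$ be the supremum of $|\mu(J)-\mu'(J)|$ over intervals $J$. On atomless laws, $d$ is invariant under $g\mapsto1/g$.

**Lemma 2.** *The map $\mathcal T$ has a unique fixed point $\nu$, and $\nu$ is symmetric. For independent $g_l$ of law $\nu$, the density $\rho$ of $\xi=\epsilon-\sum_{l=2}^kg_l$ satisfies $\rho(x)\asymp\langle x\rangle^{-2}$. In a run, the empirical law $\mu_t$ of the real parts satisfies $d(\mu_t,\nu)\le CN^{-1/3}$ for all $0\le t\le n$ w.o.p.*

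*Proof.* Let $p_\mu$ be the density of $\epsilon-\sum_{l=1}^kg_l$, and let $F_\mu$ be the distribution function of $\mu$. Replacing the $g_l$ one at a time gives

$$|x|\,|F_{\mathcal T\mu}(x)-F_{\mathcal T\mu'}(x)|\le\|p_\mu-p_{\mu'}\|_\infty\le\frac kWd(\mu,\mu').\tag{4.1}$$

For an interval $J$, the derivative of $x\mapsto\mathbb P(\epsilon-x\in J)$ is bounded by $1/W$ and supported on a set of measure at most $2W$. Integrating by parts,

$$d(\mathcal T\mu,\mathcal T\mu')\le\frac kW\sup_{|S|\le2W}\int_S|F_\mu-F_{\mu'}|.$$

Suppose that $d(\mu_{t+1},\mathcal T\mu_t)\le\delta$ and $\mu'_{t+1}=\mathcal T\mu'_t$ for all $t$, and put $d_t=d(\mu_t,\mu'_t)$. By (4.1), $|F_{\mu_t}-F_{\mu_t'}|(x)\le\delta+\max(d_t,d_{t-1})\min(1,k/(W|x|))$. Therefore

$$d_{t+1}\le(2k+1)\delta+\frac{2k^2}{W^2}\Big(1+\ln\frac{W^2}k\Big)\max(d_t,d_{t-1}).\tag{4.2}$$

The coefficient decreases with $W$. At $W_0$ it equals $(1+s+\ln s)/(2s)<1$, where $s=\ln4k$. Taking $\delta=0$ gives existence and uniqueness, hence symmetry. In the pool we may take $\delta=N^{-1/3}$, which by the Dvoretzky–Kiefer–Wolfowitz inequality fails with probability at most $2e^{-N\delta^2/2}$ per sweep.

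Call $X$ *Cauchy-bounded* if $\mathbb P(x\le X\le x+1)\le C\langle x\rangle^{-2}$. This property holds under (2.2) and is preserved by fixed integer multiples and independent sums. Thus $\rho$ and $p_\nu$ are at most $C\langle x\rangle^{-2}$, and $\nu$ has a bounded density.

For the lower bound, let $\Sigma$ be a sum of $m\le k$ independent variables of law $\nu$. For $f$ concave and nondecreasing with $f(0)=0$, averaging over signs and subadditivity give

$$\mathbb Ef(\Sigma^2)\le\frac mW\int f(g^2)\frac{dg}{g^2}.\tag{4.3}$$

The choice $f(s)=\min(1,16s/W^2)$ yields $\mathbb P(|\Sigma|>W/4)\le16k/W^2<0.97$. Since $W/4>1.4$, we get $p_\nu\ge c$ on $[-1,1]$, so $\nu$ has density at least $c/g^2$ on $|g|\ge1$. Finally $\rho(x)\ge c\,\nu([-x-W/4,-x+W/4])\ge c\langle x\rangle^{-2}$. ∎

We now introduce the operator of [2]. With $g'=1/(\xi-g)$, put

$$R(g,g')=\frac{\langle g\rangle}{\langle1/g'\rangle}=|g'|\frac{\langle g\rangle}{\langle g'\rangle},\qquad Qf(g)=\mathbb E[R\,f(g')].$$

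With respect to $dg'/\langle g'\rangle^2$, its kernel is $q(g,g')=\langle g\rangle\langle1/g'\rangle\rho(g+1/g')$. It has the symmetry $q(g,g')=q(1/g',1/g)$, which goes back to [2]. The kernel of $Q^2$ is

$$q_2(g,1/y)\asymp\int\frac{\langle g\rangle\langle y\rangle\,dx}{|x|\langle g+x\rangle^2\langle y+1/x\rangle^2}\asymp\frac1{\langle y\rangle}+\frac1{\langle g\rangle},$$

as one sees by splitting the integral at $|x|=1$. Hence $q_4\asymp1$. By Birkhoff's theorem [18], such a kernel has a unique positive eigenfunction up to a factor. It follows that $Qh=\lambda h$ for some $h\asymp1$. Set

$$\theta(W)=\ln(k\lambda).$$

The criterion of [2] places the localized phase at $\theta<0$ and the transition at $\theta=0$.

Let $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ refer to the Markov chain with kernel $q(g,g')h(g')/(\lambda h(g))$. Its stationary law is $\varpi\propto h(g)h(1/g)\,dg/\langle g\rangle^2$, and its four-step kernel is $\asymp\varpi$. The stationary chain is invariant under time reversal combined with $g\mapsto1/g$. This operation changes $R$ into $1/R$, so $\widetilde{\mathbb E}_\varpi\ln R=0$. Lemma 2 gives $\mathbb ER^2\le C$ and, uniformly in $g$,

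$$\widetilde{\mathbb E}_g[R+R^{-1}]\le C,\qquad\widetilde{\mathbb P}_g(|g'|>r)\le C/r.\tag{4.4}$$

The chain is uniformly geometrically ergodic. Solving two Poisson equations, we find bounded functions $u,w$ such that $\Delta(g,g')=\ln R+u(g')-u(g)$ obeys

$$\widetilde{\mathbb E}_g\Delta=0,\qquad\widetilde{\mathbb E}_g[\Delta^2+w(g')]=\sigma^2+w(g),\qquad\sigma^2=\widetilde{\mathbb E}_\varpi\Delta^2.\tag{4.5}$$

We have $\sigma^2\asymp1$. For the lower bound, note that $\Delta=A_1(g)+A_2(g')$ with $A_1(g)+A_2(g)=\ln|g|$, and that the stationary pair density is bounded below on $[1,2]^2$.

The natural coordinate of a pool element is $x_j=\frac12\ln Y_j-\ln\langle g_j\rangle+u(g_j)$, for which (2.1) becomes

$$e^{2x'}=\sum_le^{2(x_{j_l}+\Delta(g_{j_l},g'))}.\tag{4.6}$$

Put $H=he^{-u}\asymp1$. The next lemma compares the pool with the chain for *every* element, including those whose real part is of order $N$.

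**Lemma 3.** *In a run, w.o.p., for all $0\le t\le n$, all $j$ and all bounded $f$,*

$$\Big|k\,\mathbb E\big[H(g')e^{\Delta(g_j,g')}f(g')\mid\mathcal F_t,\,j_1=j\big]-e^\theta H(g_j)\widetilde{\mathbb E}_{g_j}f(g')\Big|\le N^{-c}\sup|f|.\tag{4.7}$$

*Proof.* Let $\rho_t$ be defined like $\rho$, with $\mu_t$ in place of $\nu$. It suffices to bound $\int|\rho_t-\rho|R\,d\xi$, where $R=\langle g_j\rangle/\langle\xi-g_j\rangle$. Lemma 2 gives $\|\rho_t-\rho\|_\infty\le CN^{-1/3}$, and hence $\|\rho_t-\rho\|_1=2\int(\rho-\rho_t)_+\le CN^{-1/6}$. With $r=N^{1/12}$, the region $R\le r$ contributes at most $C/r$, and so does $\int_{R>r}\rho R$.

It remains to bound $B_j=\int_{R>r}\rho_tR$, which vanishes unless $\langle g_j\rangle>r$. Condition on $\mathcal F_{t-1}$ and $g_j$. Then $B_j$ is the average of $\mathbb E_\epsilon[R\mathbf 1_{R>r}]$ over all tuples $(j_2,\dots,j_k)$. For each tuple, $\xi-g_j=X-mg_j$ with $1\le m\le k$ and $X$ Cauchy-bounded, so $\mathbb ER^2\le C$. Each term thus has mean at most $C/r$ and variance at most $C$.

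Terms with disjoint indices are independent, so $\operatorname{Var}B_j\le C/N$. Therefore $B_j>r^{-1/4}$ has conditional probability at most $Cr^{1/2}/N$. Multiplying by $\mathbb P(\langle g_j\rangle>r)\le C/r$ and summing over $j$ gives $Cr^{-1/2}$. ∎

**Lemma 4.** *The function $\theta$ is Lipschitz on $I$, and $\theta(W_0)>0>\theta(9k^2)$.*

*Proof.* Let $|W_1-W_2|=\delta$. The two box laws are within $C\delta$ in total variation, so (4.2) gives $d(\nu_1,\nu_2)\le C\delta$. Since the $\nu_i$ have bounded densities, $\|p_1-p_2\|_\infty\le C\delta$. As in (4.1), $|F_{\nu_1}-F_{\nu_2}|\le C\delta/\langle x\rangle$, whence $\|\rho_1-\rho_2\|_2\le C\delta$. Pairing $Q_1-Q_2$ with the left eigenfunction $h_1(1/g)$ and the right eigenfunction $h_2$, and using Young's inequality,

$$|\lambda_1-\lambda_2|\le C\iint\frac{|\rho_1-\rho_2|(g+x)}{\langle g\rangle\langle x\rangle}\,dg\,dx\le C\delta.$$

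Next, for every $g$,

$$\sqrt{8/W}\ge\mathbb E|g'|^{1/2}=\lambda\,\widetilde{\mathbb E}_g\frac{|g'|^{1/2}h(g)}{R\,h(g')}.$$

Averaging over $\varpi$ and applying Jensen's inequality gives $\lambda\le\sqrt{8/W}$, so $\theta(9k^2)<0$.

Finally, symmetry and convexity give $Q1(g)\ge\langle g\rangle\,\mathbb E(1+g^2+\xi^2)^{-1/2}\ge\mathbb E\langle\xi\rangle^{-1}$. Hence $\lambda\ge\mathbb E\langle\xi\rangle^{-1}$. Take $W=W_0=2r$. Averaging over the sign of $\epsilon$ and using (4.3) with $f(s)=\langle\epsilon\rangle^{-1}-(\langle\epsilon\rangle^2+s)^{-1/2}$ yields

$$k\lambda\ge\frac{k\operatorname{arsinh}r}r-\frac{k(k-1)\arctan r}{r^2}.$$

This exceeds $1.06$ for $k=3$ and $1.17$ for $k=4$. For $k\ge5$ the first term exceeds $1.64$ and the second is below $0.53$.

For $k=2$ use $\psi(y)=\mathbb E\langle\epsilon-y\rangle^{-1}$, which is maximal at $0$:

$$\lambda\ge\psi(0)-\frac1W\int\frac{\psi(0)-\psi(y)}{y^2}\,dy=\frac{\operatorname{arsinh}r}r\Big(1-\frac1{r\langle r\rangle}\Big)>0.54.\qquad∎$$

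## 5. Apparent critical disorder

**Theorem 2.** *Fix $k\ge2$ and $0<\eta\le1$. There is a constant $C_0$ such that, for all large $N$ and all $W\in I$, the pool is*

$$\text{stable if}\quad\theta\le\frac{\pi^2\sigma^2}{2(\ln N+3\ln\ln N+C_0)^2},$$

$$\text{unstable if}\quad\theta\ge\frac{\pi^2\sigma^2}{2(\ln N+(3-\eta)\ln\ln N)^2}.$$

Let $W_c$ be the smallest zero of $\theta$ in $I$. Let $W_c(N)$ be the infimum of the $W\in I$ at which the pool is not unstable. Theorem 2 and Lemma 4 give the following at once.

**Corollary.** *For every $k\ge2$, $W_c(N)\to W_c$. For large $N$ the pool is stable throughout $[W_c-c/\ln^2N,\,W_c]$, so that*

$$W_c-W_c(N)\ge c/\ln^2N.$$

The proof uses sine-shaped weights on a window of length $L\sim\ln N$, an idea taken from [10, 15]. We correct them for the dependence on $g$ and near both ends of the window.

Put $\omega=\pi/L$, $\Gamma=e^{-\sigma^2\omega^2/2}$ and $s_\zeta(g)=1+\zeta^2w(g)/2$. By (4.4) and (4.5), for complex $|\zeta|\le1/2$,

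$$\widetilde{\mathbb E}_g[e^{\zeta\Delta}s_\zeta(g')]=e^{\sigma^2\zeta^2/2}s_\zeta(g)+O(|\zeta|^3).$$

Fix $a\in(0,1/4]$ so small that $\frac12\le s_a\le2$ and $\widetilde{\mathbb E}_g[e^{\pm a\Delta}s_a(g')]\ge s_a(g)+c$. For $0<\tau\le1$, define

$$b(x)=e^{-ax}+e^{a(x-L)},\qquad f_\pm(g,x)=s_{i\omega}(g)\sin\omega x\pm\omega\big[A+\tau s_a(g)b(x)\big].$$

Fix $A\ge1$ so large that $A\omega(1-\Gamma)$ exceeds the error $O(\omega^3)$ by at least $\omega^3$. Then, for all $g$ and $x$,

$$\pm\big[\widetilde{\mathbb E}_gf_\pm(g',x+\Delta)-\Gamma f_\pm(g,x)\big]\ge\omega^3+c\,\tau\omega\,b(x).\tag{5.1}$$

*Proof of stability.* Take $L=\ln N+3\ln\ln N$, $\tau=1$ and $v=C_1\omega^3$. Given $C_1$, a large $C_0$ ensures $e^\theta\Gamma\le e^{-2v}$.

Let $f(g,x)=f_-(g,\bar x)$, where $\bar x$ is the point of $[B,L-B]$ nearest to $x$. For a large constant $B$,

$$8\omega\le f\le2,\qquad|\partial_xf|\le4\omega,\qquad|f-f_-|\le C\omega(e^{-x}+e^{x-L}).$$

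The function $\Phi(g,x)=H(g)e^xf(g,x)$ therefore satisfies $\frac12\le\partial_x\ln\Phi\le\frac32$. In particular it is subadditive in $e^{2x}$.

For $x\le L-B'$, with $B'$ a large constant, the term $c\,\omega b(x)$ in (5.1) dominates $C\omega e^{x-L}$. Hence

$$\widetilde{\mathbb E}_gf(g',x+\Delta)\le\Gamma f(g,x)-\omega^3+C\omega e^{-x}.$$

The term $-\omega^3$ absorbs the error in (4.7). Thus, if (4.7) holds and all $x_j-m\le L-B'$, then (4.6) gives

$$\mathbb E\Big[\sum_i\Phi(g_i',x_i'-m+v)\,\Big|\,\mathcal F_t\Big]\le\sum_j\Phi(g_j,x_j-m)+C\omega N.\tag{5.2}$$

Put $Z_*=\frac13\inf_g\Phi(g,L-B')\asymp\omega e^L$, and measure the position of the front by

$$\Psi_t=\min_{m\in\mathbb R}\Big\{m+\frac1{Z_*}\sum_j\Phi(g_j,x_j-m)\Big\}.$$

At a minimizer, $\partial_x\ln\Phi\ge\frac12$ forces $\sum_j\Phi\le2Z_*$, so all $x_j-m\le L-B'$. Together with the trial value $m=\max_jx_j$, this shows that $\max_jx_j-L\le\Psi_t\le\max_jx_j+1$.

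Use $m-v$ as a trial value at time $t+1$. Since $Ne^{-L}=\ln^{-3}N$, (5.2) gives, for large $C_1$,

$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-v+CNe^{-L}\le\Psi_t-v/2.$$

When (4.7) fails we still have $\Psi_{t+1}-\Psi_t\le CM_t$, whose contribution is negligible by Cauchy–Schwarz. Hence $\mathbb E\ln\max Y(n)\le-2vn/3+C\ln N$, and Lemma 1(a) gives $\gamma^+<0$. ∎

*Proof of instability.* Put $\beta=\eta/6$ and

$$L=\ln N+(3-5\beta)\ln\ln N,\qquad v=\omega^3,\qquad\theta_0=\tfrac12\sigma^2\omega^2+v,$$

$$Z_*=L^\beta\omega e^L\asymp NL^{2-4\beta},\qquad U_*=Z_*L^{-2+7\beta/4}.$$

The hypothesis implies $\theta\ge\theta_0$ for large $N$.

**Step 1: the weight.** Let

$$\mathcal A=\{(g,z):\ |g|\le L^4,\ -8A\le z\le L+8A,\ f_+(g,z)\ge\tau^2\omega\},$$

and set $f=f_+\mathbf 1_{\mathcal A}$ and $\Phi=He^zf$. On $\mathcal A$,

$$\Phi\asymp\omega e^z\big(1+\min(|z|,|L-z|)\big),\tag{5.3}$$

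where only the lower constant depends on $\tau$. We claim that everywhere

$$f\ge f_+-\tau^2\omega b^2-3\cdot\mathbf 1_{|g|>L^4}.$$

For $z\in[-8A,L+8A]$ we have $f_+\le3$, and $f_+<\tau^2\omega$ forces $z\notin[0,L]$, hence $b\ge1$. At distance between $8A$ and $L/2$ from $[0,L]$, we have $f_+\le\omega(2\tau b-1)\le\tau^2\omega b^2$. Further out $b\ge e^{aL/2}$, and again $f_+\le\tau^2\omega b^2$. This proves the claim.

Put $\varkappa=\tau^2/(\omega e^L)$ and $\widehat\Phi=(1-e^{-\varkappa\Phi})/\varkappa=He^z\hat f$. Since $\widehat\Phi\ge\Phi-\varkappa\Phi^2$, (5.3) gives $\hat f\ge f-C\tau^2\omega b^2$.

For $(g,z)\in\mathcal A$ and $z'=z-v+\Delta$, (4.4) gives $\widetilde{\mathbb E}_gb(z')^2\le Cb(z)$. The shift by $v$ and the event $|g'|>L^4$ each cost $O(\omega^4)$. For a small fixed $\tau$, (5.1) therefore yields

$$\widetilde{\mathbb E}_g\hat f(g',z')\ge\Gamma f(g,z)+\omega^3/2.\tag{5.4}$$

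**Step 2: marks.** Marked elements carry a number $z_j$ with $(g_j,z_j)\in\mathcal A$ and $z_j\le x_j-vt+2L$. Summing over marked elements, define

$$Z_t=\sum_j\Phi(g_j,z_j),\qquad U_t=\sum_j\varphi(g_j,z_j),\qquad\varphi(g,z)=(\langle g\rangle e^z)^{3/5}.$$

At time $0$, give the mark $L$ to $O(L^\beta)$ elements with $|g_j|\le L^4$, so that $Z_*/2\le Z_0\le Z_*$. Such elements exist w.o.p.

Each marked draw $j$ of a new element proposes the value $z_j-v+\Delta(g_j,g')$. The element takes the proposal with the largest $\Phi$, if that is positive, and keeps it with probability $e^{\theta_0-\theta}$. We then erase marks one at a time while $Z_{t+1}>Z_*$. By (4.6) these rules preserve the constraints on marks. From now on $\mathcal F_t$ includes the marks.

Steps 3 and 4 will show that w.o.p. $U_t\le U_*$ for all $t\le n$. We first deduce instability from this.

For nonnegative numbers, the maximum is at least the sum minus the sum of pairwise minima. By (5.3), $\Phi\le C\omega e^{6z/5}$, and a proposal from $j$ has $e^{z'}\le C\langle g_j\rangle e^{z_j}$. The smaller of the weights proposed by $i$ and $j$ is thus at most $C\omega\,\varphi(g_i,z_i)\varphi(g_j,z_j)$. With (4.7) and (5.4), a new element satisfies, before erasure,

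$$N\,\mathbb E[\widehat\Phi\mid\mathcal F_t]\ge(1+c\,\omega^3)Z_t-C\omega U_t^2/N.$$

Our choices give $\omega U_*^2/N\asymp L^{-\beta/2}\omega^3Z_*$. The right side is therefore at least $Z_t$ when $Z_t\ge Z_*/4$ and $U_t\le U_*$. The new elements are conditionally independent, and erasure never takes $Z$ below $Z_*/2$. Hence

$$\mathbb E[e^{-\varkappa Z_{t+1}}\mid\mathcal F_t]\le\big(1-\varkappa\,\mathbb E[\widehat\Phi\mid\mathcal F_t]\big)^N+e^{-\varkappa Z_*/2}\le e^{-\varkappa Z_t}+e^{-\varkappa Z_*/2}.$$

By optional stopping, the probability that $Z$ falls below $Z_*/4$ before one of the other conditions fails is at most $(n+1)e^{-\tau^2L^\beta/4}$. So w.o.p. at least $cL^\beta$ elements are marked at time $n$. They have $Y_j(n)\ge N^{-C}e^{2vn}$, and Lemma 1(b) gives $\gamma^->0$.

**Step 3: two estimates for the chain.** Let $r=\lfloor L^{2-\beta}\rfloor$. Along the chain write $S_s=\Delta_1+\dots+\Delta_s$ and $z_s=z+S_s-vs$. For $(g,z)\in\mathcal A$ define

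$$\varphi_s(g,z)=\Gamma^{-s}H(g)e^z\,\widetilde{\mathbb E}_g\Big[\frac{\langle g_s\rangle^{3/5}e^{-2z_s/5}}{H(g_s)};\ (g_i,z_i)\in\mathcal A\text{ for }i\le s\Big],$$

so that $\varphi_0=\varphi$. We prove that

$$\varphi_s\le CL^3e^{z-z/\sqrt r}\quad(s\le r),\qquad\varphi_r\le CL^{-2+3\beta/2}(\ln L)^3\,\Phi.\tag{5.5}$$

The first bound follows from $\Gamma^{-r}\le C$, from $e^{-2z_s/5}\le Ce^{-z_s/\sqrt r}$ on $\mathcal A$, and from $\widetilde{\mathbb E}_ge^{-\Delta/\sqrt r}\le1+C/r$. It implies the second bound when $z\ge L/2$.

For $z\le L/2$ we use the classical three-block ballot argument. For $m\asymp r$, it needs

$$\widetilde{\mathbb P}_g\big(\min_{s\le m}S_s\ge-y\big)\le\frac{C(y+\ln L)}{\sqrt m}\quad(y\ge0),\qquad\sup_y\widetilde{\mathbb P}_g(y\le S_m\le y+1)\le\frac C{\sqrt m}.\tag{5.6}$$

For the first inequality assume $y\le\sqrt m$. Let $T$ be the minimum of $m$ and the exit time of $y+S_s$ from $[0,\sqrt m]$. Put $X=y+S_T$ and $D=\max_{s\le m}|\Delta_s|$, so that $\widetilde{\mathbb E}D^2\le C\ln^2L$. We have $\widetilde{\mathbb E}X=y$ and $-D\le X\le\sqrt m+D$, which gives $\widetilde{\mathbb P}(X>\sqrt m)\le(y+C\ln L)/\sqrt m$. By (4.5),

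$$\sigma^2\widetilde{\mathbb E}T\le\widetilde{\mathbb E}X^2+C\le y\sqrt m+\widetilde{\mathbb E}[D(\sqrt m+D)]+C.$$

The event in (5.6) requires $X>\sqrt m$ or $T=m$, and Markov's inequality concludes.

For the second inequality, condition on all $g_i$ except those whose index is a multiple of $6$ strictly between $0$ and $m$. These are then independent, and $S_m$ is the sum of their $\ln|g_i|$ plus a constant. If both neighbors of such a $g_i$ lie in $[1,2]$, its conditional density is bounded below on $[1,e^2]$. Since $q_4\asymp1$, the number of these indices dominates a binomial variable of mean $cm$. Now apply the Kolmogorov–Rogozin inequality [19]: if $p$ of the independent summands give mass at most $1-c$ to every unit interval, the sum gives it mass at most $C/\sqrt p$.

In the expectation defining $\varphi_r$, paths with $z_r>20\ln L$ or with some $|\Delta_s|>10\ln L$ contribute $O(L^{-5})$. For the other paths, integrate out the last step using $\widetilde{\mathbb E}_g\langle g'\rangle^{3/5}\le C$. Cut the earlier steps into three blocks of length $\asymp r$, separated by four steps. Up to a constant factor the blocks are independent, and the last two are stationary. The remaining event imposes three conditions.

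- The partial sums in the first block stay above $-|z|-C$.
- The partial sums in the last block, read backwards, stay below $C\ln L$. By the reversal symmetry this is again an event of the first kind in (5.6).
- The sum over the middle block lies in an interval of length $C\ln L$ determined by the other two blocks.

By (5.6), $\varphi_r\le Ce^z(1+|z|)r^{-3/2}(\ln L)^3$. With (5.3), this proves (5.5).

**Step 4: the bound on $U_t$.** Fix $t\le n$ and put $s_0=\max(0,t-r)$. For $s_0\le s\le t$, let $V_s$ be the sum of $\varphi_{t-s}$ over the elements marked at time $s$. Then $V_t=U_t$.

The first bound in (5.5) gives $\sup\varphi_s\le Ne^{-cL^{\beta/2}}$. We also have $V_{s_0}\le U_*/2$. If $s_0=0$ this holds because there are only $O(L^\beta)$ initial marks. Otherwise it follows from the second bound in (5.5) and $Z_{s_0}\le Z_*$.

Count all proposals, and use (4.7), the Markov property and $\sum_je^{z_j}\le CLZ_*$. Before erasure,

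$$\mathbb E[V_{s+1}\mid\mathcal F_s]\le V_s+N^{1-c}.$$

As long as $V_s\le U_*\le N$, Chebyshev's inequality gives $V_{s+1}\le V_s+NL^{-3}$ w.o.p. Since $rNL^{-3}\le U_*/2$, we obtain $U_t\le U_*$ w.o.p. A union bound over $t\le n$ completes the proof of Theorem 2. ∎

## 6. Conclusion

The pool test is biased towards localization, and more sweeps do not remove the bias. At fixed connectivity a small error $\delta$ on $W_c$ requires $N\ge\exp(c/\sqrt\delta)$. At large connectivity a pool of size $k^\alpha$ gives $c_*(\alpha)$ in place of $4$: it gives $2$ for $N=k^2$ and about $3.11$ for $N=k^3$. The sign of the effect agrees with the gap between $17.4$ and $18.17$, although our asymptotic estimates do not provide a numerical error bar at $N=10^7$.

We have not proved that $\theta$ has a single zero, or a nonzero derivative there. The lower bound in the Corollary needs neither fact. If the derivative at $W_c$ exists and is nonzero, Theorem 2 shows that $1/\ln^2N$ is the exact order of the shift. Other energies and the nonlinear iteration with a finite imaginary part remain to be treated. The bounds do not restrict algorithms that compute $\lambda$ directly, such as those of [7, 8].
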